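# A short proof of the multiple-task learning guarantee for transformation-related tasks

Claude

*Autonomous unpublished manuscript*

**Abstract** Ben-David and Schuller Borbely showed that when learning tasks are related by a group of transformations, the samples of all the tasks can be used to evaluate classes of predictors for any one of them. Their proof rests on Baxter's uniform convergence theorem. We give a self-contained proof, with smaller constants, in which a single induction on the number of examples takes the place of the double sample, the symmetrization, the concentration inequality and Sauer's lemma. Samples of different sizes require no extra work.

We also make two corrections. The published bound needs its dimension parameter to be nonzero. The published guarantee for two-stage learning fails as stated, but we prove it, with the published sample sizes, when the target sample is withheld from the first stage.

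**Keywords** Learning theory · Multi-task learning · Uniform convergence · Shattered sets · VC-dimension

## 1 Introduction

A learner with little data for one classification task may have plenty of data for similar tasks. Ben-David and Schuller Borbely (2008) studied the case in which the tasks differ by transformations from a known group. The group divides the hypotheses into equivalence classes, and the best error attainable within a class is the same for every task. Their main theorem (Theorem 2 in their paper) bounds the number of examples per task needed to estimate this error for all classes at once.

The published derivation is a few lines long, because its difficulty lies in a theorem quoted from Baxter (2000). A simpler proof therefore has to replace that theorem.

We do so by attaching to each predictor a product of independent factors of mean one, which is large when the empirical error is misleading. The expected supremum of these products turns out to be at most the expected weighted number of shattered subsets of the sample, since the two quantities satisfy the same recursive inequality in opposite directions. Cutting a shattered set into blocks bounds its size, and Markov's inequality finishes the proof. No result from learning theory is assumed.

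Sections 2 and 3 describe the model and the statements to be proved. All of the argument for the bounds is in Sect. 4. Section 5 shows that the two corrections are necessary.

### 1.1 Previous work

The model, the two-stage learner and the invariance property (2.1) are due to Ben-David and Schuller Borbely (2008). The generalized VC-dimension is Baxter's (2000). His theorem, stated for samples of equal size, combines a covering number bound, proved by permuting a double sample, with a matrix version of the lemma of Sauer (1972).

Later analyses of multitask classification (Bairaktari et al. 2022; Aliakbarpour et al. 2023) also adapt the classical argument of Vapnik and Chervonenkis (1971). Like Aliakbarpour et al., we view a tuple of predictors as one function on examples tagged by their task. For a single task, Portier (2026) gives a recent streamlined form of the classical argument. It uses a second sample, random signs, a sum over label patterns and a sub-Gaussian estimate, after which Sauer's lemma is needed to count the patterns. Our Lemma 1 replaces all of these steps.

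Both sides of that lemma have antecedents. The left side is a Shtarkov integral of the kind that Grünwald and Mehta (2017) use to bound excess risk. The right side is handled by Pajor's (1985) method of counting shattered sets by splitting a class in two; see also Mendelson and Vershynin (2003). Hanneke and Shaeiri (2026) use a weighted form of shattering to bound the cardinality of a class. We are not aware of an earlier statement of the inequality between the two sides.

## 2 The model of related tasks

A task is a distribution $P$ on $\mathcal X\times\{0,1\}$. For $h:\mathcal X\to\{0,1\}$, let $Er^P(h)$ be the probability under $P$ that $h(x)\ne b$, and let $\hat{Er}^S(h)$ be the fraction of the examples $(x,b)$ of a sample $S$ for which $h(x)\neq b$. For a class $H$, put $Er^P(H)=\inf_{h\in H}Er^P(h)$.

Throughout, $S_1,\dots,S_n$ are independent samples of fixed sizes, with $S_i$ drawn i.i.d. from $P_i$. Accuracy and confidence parameters lie in $(0,1]$, since there is nothing to prove for larger values. Logarithms are natural. Reading the published sample sizes in base 2 would only enlarge them.

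### 2.1 Relatedness and equivalence classes

**Definition 1** Let $\mathcal F$ be a group of measurable bijections of $\mathcal X$, and let $\mathbb H$ be a hypothesis class such that $h\circ f\in\mathbb H$ whenever $h\in\mathbb H$ and $f\in\mathcal F$.

- The *equivalence class* of $h$ is $[h]=\{h\circ f:f\in\mathcal F\}$.
- We write $f[P]$ for the distribution of $(f^{-1}(x),b)$ when $(x,b)\sim P$.
- The tasks $P_1,\dots,P_n$ are *$\mathcal F$-related* if each $P_i$ equals $f_i[P_1]$ for some $f_i\in\mathcal F$.

The definition gives $Er^{f[P]}(h\circ f)=Er^P(h)$, and composition with $f$ permutes each equivalence class. Hence $\mathcal F$-related tasks satisfy

$$Er^{P_i}([h])=Er^{P_1}([h])\qquad\text{for all } i\le n,\ h\in\mathbb H. \tag{2.1}$$

### 2.2 The dimension parameter

**Definition 2** (Baxter 2000) A family $\mathcal H$ of hypothesis classes *shatters* an $n\times m$ array $(x_{rc})$ of domain points if, for every binary array $(y_{rc})$, there are $H\in\mathcal H$ and $h_1,\dots,h_n\in H$ with $h_r(x_{rc})=y_{rc}$ for all $r,c$. The $h_r$ need not be distinct. The largest $m\ge0$ for which some $n\times m$ array is shattered is denoted $d_{\mathcal H}(n)$.

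We assume that this number is finite, as the bounds are otherwise vacuous, and we write

$$d=d_{\mathcal H}(n),\qquad V=(n-1)(d+1)+nd .$$

Note that $V\le 3nd$ if $d\ge1$. If $n=1$ and $\mathcal H=\{H\}$, then $V=\text{VC-dim}(H)$.

As in the original theorem, all classes and families are assumed permissible.¹

> ¹ We use the term as in Baxter's theorem, following Pollard (1984, Appendix C). The classes and their members are indexed by analytic subsets of Polish spaces, and evaluation is jointly measurable in the indices and the point. This property survives fixing the value at a point. By the measurable projection theorem, it makes the suprema and shattering events below measurable for the completed product measures, so Fubini's theorem applies. For countable classes this is automatic. Learners are assumed to break ties measurably.

## 3 Learning from related samples

Let $\mathcal H=\{[h]:h\in\mathbb H\}$, and let the tasks be $\mathcal F$-related. For a nonempty set $I\subseteq\{1,\dots,n\}$ of tasks, define the empirical score of a class by

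$$\hat L_I(H)=\inf_{h_1,\dots,h_n\in H}\ \frac1{|I|}\sum_{i\in I}\hat{Er}^{S_i}(h_i).$$

The main theorem of Ben-David and Schuller Borbely says that if, for all $i$,

$$|S_i|\ge\frac{88}{\epsilon^2}\Big[2d\log\frac{22}{\epsilon}+\frac1n\log\frac4\delta\Big], \tag{3.1}$$

then with probability at least $1-\delta$ every score $\hat L_{\{1,\dots,n\}}([h])$ is within $\epsilon$ of $Er^{P_1}([h])$. This suggests a way to learn the target task $P_1$.

**Definition 3** The *two-stage learner based on $I$* proceeds as follows.

1. Using only the samples $S_i$ with $i\in I$, it selects $H^*\in\mathcal H$ minimizing $\hat L_I$.
2. It outputs $h^\diamond\in H^*$ minimizing $\hat{Er}^{S_1}$.

Both minima exist, because empirical errors take finitely many values.

Put $d_{\max}=\max_h\text{VC-dim}([h])$. Theorem 3 of the same paper takes $I=\{1,\dots,n\}$ and assumes

$$|S_1|\ge\frac{64}{\epsilon_1^2}\Big[2d_{\max}\log\frac{12}{\epsilon_1}+\log\frac8\delta\Big],\qquad |S_i|\ge\frac{88}{\epsilon_2^2}\Big[2d\log\frac{22}{\epsilon_2}+\frac1n\log\frac8\delta\Big]\quad(i>1). \tag{3.2}$$

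It asserts that, with probability greater than $1-\delta$,

$$Er^{P_1}(h^\diamond)\le Er^{P_1}(\mathbb H)+2(\epsilon_1+\epsilon_2). \tag{3.3}$$

We shall prove the main theorem for every $d\ge1$, and a corrected bound for $d=0$. We shall prove (3.3) for $I=\{2,\dots,n\}$.

## 4 Generalization error bounds

### 4.1 An inequality for shattered sets

Let $Z_1,\dots,Z_N$ be independent random points, not necessarily identically distributed, and fix weights $t_1,\dots,t_N\in[0,1]$. A class $G$ of $\{0,1\}$-valued functions *shatters* an index set $T$ if $(g(Z_j))_{j\in T}$ takes all $2^{|T|}$ values as $g$ ranges over $G$. In particular, $G$ shatters the empty set exactly when $G$ is nonempty.

**Definition 4** For $0\le k\le N$, let

$$w_k(g)=\prod_{j\le k}\frac{1+t_j\,g(Z_j)}{1+t_j\,\mathbb E g(Z_j)},\qquad M_k(G)=\sup_{g\in G}w_k(g),\qquad W_k(G)=\sum_{\substack{T\subseteq\{1,\dots,k\}\\ G\text{ shatters }T}}t_T,$$

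where $t_T=\prod_{j\in T}t_j$ and $M_k(\emptyset)=0$.

**Lemma 1** *For every class $G$, we have $\mathbb E\,M_N(G)\le\mathbb E\,W_N(G)$.*

*Proof* We use induction on $N$. Both sides vanish if $G$ is empty, so assume it is not. For $N=0$ both sides equal 1. For $N\geq1$, write $t=t_N$ and split $G$ into the halves $G_b=\{g\in G:g(Z_N)=b\}$, $b=0,1$. We claim that

$$\mathbb E\,M_N(G)\le\mathbb E\big[(1-t)M_{N-1}(G)+tM_{N-1}(G_0)+tM_{N-1}(G_1)\big], \tag{4.1}$$

$$W_N(G)\ge(1-t)W_{N-1}(G)+tW_{N-1}(G_0)+tW_{N-1}(G_1). \tag{4.2}$$

These two inequalities suffice. Conditioning on $Z_N$ fixes $G_0$ and $G_1$ without changing the distribution of the other points, so the induction hypothesis compares the right-hand sides, in expectation, term by term.

To prove (4.2), consider what a set $T\subseteq\{1,\dots,N-1\}$ contributes to the right-hand side. If $G$ does not shatter $T$, it contributes nothing. If $G$ and at most one half shatter $T$, it contributes at most $t_T$. If both halves shatter $T$, it contributes $(1+t)t_T=t_T+t_{T\cup\{N\}}$, and in that case $G$ shatters both $T$ and $T\cup\{N\}$.

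To prove (4.1), note that $M_{N-1}(G)$ is the larger of $M_{N-1}(G_0)$ and $M_{N-1}(G_1)$, so the smaller is

$$\mu=M_{N-1}(G_0)+M_{N-1}(G_1)-M_{N-1}(G).$$

Fix $Z_1,\dots,Z_{N-1}$ and put $u(g)=w_{N-1}(g)/(1+t\,\mathbb Eg(Z_N))$. Then $w_N(g)=u(g)(1+tg(Z_N))$, and $u(g)$ is at most each of $w_{N-1}(g)$ and $w_N(g)$. Given $c>1$, choose $g^*\in G$ with $u(g)\le c\,u(g^*)$ for all $g\in G$. This choice does not depend on $Z_N$. Every $g\in G$ satisfies

$$w_N(g)\le c\,\big(w_N(g^*)+t\mu\big). \tag{4.3}$$

Indeed, if $g$ and $g^*$ lie in the same half, then $w_N(g)\le c\,w_N(g^*)$. If they lie in different halves, then

$$u(g)\le c\min\{w_{N-1}(g),w_{N-1}(g^*)\}\le c\mu,$$

and so $w_N(g)\le u(g)+t\,u(g)\le c\,w_N(g^*)+ct\mu$.

Now take the supremum over $g$ in (4.3) and average over $Z_N$. The average of $w_N(g^*)$ is $w_{N-1}(g^*)\le M_{N-1}(G)$. Letting $c\downarrow1$ and then averaging over the other points gives $\mathbb E\,M_N(G)\le\mathbb E[M_{N-1}(G)+t\mu]$, which is (4.1). $\square$

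### 4.2 Bounding the average error

In this subsection the family $\mathcal H$ and the tasks are arbitrary. Fix a nonempty $I\subseteq\{1,\dots,n\}$. List the examples of the samples $S_i$, $i\in I$, as $Z_1,\dots,Z_N$, recording an example $(x,b)$ of $S_i$ as $(i,x,b)$. Let $G$ consist of the functions

$$g(i,x,b)=\mathbf 1[h_i(x)\ne b],\qquad h_1,\dots,h_n\in H,\quad H\in\mathcal H .$$

**Lemma 2** *Every index set $T$ shattered by $G$ has at most $V$ elements.*

*Proof* Cut the members of $T$ that come from each task into blocks of size $d+1$, leaving at most $d$ over per task. Suppose that there are at least $n$ blocks, and use the domain points of $n$ of them as the rows of an array.

The labels are fixed, so prescribing errors on $T$ is the same as prescribing predictions. Every binary pattern on the array is therefore produced by some $h_1,\dots,h_n$ from a single $H\in\mathcal H$, with each row using the hypothesis of the task it came from. Rows are allowed to share a hypothesis, so $\mathcal H$ shatters an $n\times(d+1)$ array. This contradicts the definition of $d$.

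Thus there are at most $n-1$ blocks, and $|T|\le(n-1)(d+1)+nd$. $\square$

**Theorem 1** *Suppose that, for every $i\in I$,*

$$|S_i|\ge m:=\frac{4}{|I|\,\epsilon^2}\Big[V\log\frac4\epsilon+\log\frac2\delta\Big]. \tag{4.4}$$

*Then with probability at least $1-\delta$, for all $H\in\mathcal H$ and all $h_1,\dots,h_n\in H$,*

$$\Big|\frac1{|I|}\sum_{i\in I}\big(\hat{Er}^{S_i}(h_i)-Er^{P_i}(h_i)\big)\Big|\le\epsilon .$$

*Proof* Give each example of $S_i$ the weight $t_j=\epsilon m/|S_i|\le\epsilon$. The weights sum to $\lambda=\epsilon m|I|$, and the quantity inside the absolute value is

$$\Delta(g)=\frac1\lambda\sum_j t_j\big(g(Z_j)-\mathbb Eg(Z_j)\big).$$

Since $y-y^2/2\le\log(1+y)\le y$ for $y\ge0$,

$$\log w_N(g)\ge\lambda\Delta(g)-\tfrac12\sum_jt_j^2\ge\lambda\big(\Delta(g)-\epsilon/2\big).$$

So if some $g$ has $\Delta(g)>\epsilon$, then $M_N(G)>e^{\lambda\epsilon/2}$. On the other hand, Lemma 2 gives

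$$(\epsilon/4)^V\,W_N(G)\le\sum_{T\subseteq\{1,\dots,N\}}(\epsilon/4)^{|T|}\,t_T=\prod_j(1+\epsilon t_j/4)\le e^{\lambda\epsilon/4}.$$

By Markov's inequality and Lemma 1,

$$\Pr\big[\exists g\in G:\Delta(g)>\epsilon\big]\le e^{-\lambda\epsilon/2}\,\mathbb E\,W_N(G)\le(4/\epsilon)^Ve^{-\lambda\epsilon/4}=\delta/2 .$$

The class $\{1-g:g\in G\}$ shatters the same sets, and $\Delta(1-g)=-\Delta(g)$. The same bound therefore holds for deviations below $-\epsilon$. $\square$

### 4.3 Bounding the error on the target task

We now return to related tasks and obtain the main theorem.

**Theorem 2** *Let $\mathcal H=\{[h]:h\in\mathbb H\}$, and let $P_1,\dots,P_n$ be $\mathcal F$-related. If (4.4) holds for every $i\in I$, then with probability at least $1-\delta$,*

$$\big|Er^{P_1}([h])-\hat L_I([h])\big|\le\epsilon\qquad\text{for all }h\in\mathbb H .$$

*In particular, for $I=\{1,\dots,n\}$ and $d\ge1$, the conclusion holds whenever every sample satisfies*

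$$|S_i|\ge\frac4{\epsilon^2}\Big[3d\log\frac4\epsilon+\frac1n\log\frac2\delta\Big],$$

*and hence under the published condition (3.1).*

*Proof* By (2.1), $Er^{P_1}([h])$ is the infimum of $|I|^{-1}\sum_{i\in I}Er^{P_i}(h_i)$ over $h_1,\dots,h_n\in[h]$. On the event of Theorem 1, this function is everywhere within $\epsilon$ of the function whose infimum is $\hat L_I([h])$. The two infima are then within $\epsilon$ of each other. The last assertion follows from $V\le3nd$. $\square$

The guarantee for the two-stage learner needs no further tools.

**Theorem 3** *In the setting of Theorem 2, let $n\ge2$ and $d\ge1$, and assume the published sample sizes (3.2). Then the two-stage learner based on $I=\{2,\dots,n\}$ satisfies (3.3) with probability at least $1-\delta/2$.*

*Proof* We have $V\le3nd$ and $|I|\ge n/2$. With accuracy $\epsilon_2$ and confidence parameter $\delta/4$, the threshold in (4.4) is therefore at most

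$$\frac8{\epsilon_2^2}\Big[3d\log\frac4{\epsilon_2}+\frac1n\log\frac8\delta\Big],$$

which is below the second bound in (3.2). By Theorem 2, with probability at least $1-\delta/4$, every $h\in\mathbb H$ satisfies

$$Er^{P_1}(H^*)\le\hat L_I(H^*)+\epsilon_2\le\hat L_I([h])+\epsilon_2\le Er^{P_1}(h)+2\epsilon_2 .$$

Next, condition on $S_2,\dots,S_n$. This fixes $H^*$ and leaves the distribution of $S_1$ unchanged. Apply Theorem 1 to the single task $P_1$ and the family $\{H^*\}$, for which $V\le d_{\max}$. By the first bound in (3.2), with probability at least $1-\delta/4$, all members of $H^*$ have empirical error on $S_1$ within $\epsilon_1$ of their true error. In that case $Er^{P_1}(h^\diamond)\le Er^{P_1}(H^*)+2\epsilon_1$. The two estimates together give (3.3). $\square$

## 5 Analysis of the two corrections

We have departed from the published statements in two places, and we now show that those statements are false there. The first case is degenerate, and Theorem 2 still covers it through (4.4), with $V=n-1$.

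**Claim 1** *When $d=0$, condition (3.1) does not imply the conclusion of Theorem 2.*

*Proof* Let $\mathcal X=[0,1]$, let $\mathcal F$ be trivial, and let $\mathbb H$ consist of the indicators of sets with fewer than $n$ points. The equivalence classes are singletons, and $\mathbb H$ shatters no $n$ points, so $d=0$. Let every task be uniform on $\mathcal X$ with label 0, and take $\epsilon=\delta=1/2$.

For large $n$, (3.1) allows one example per task. The indicator of the first $n-1$ sample points then has true error 0 and average empirical error at least $1-1/n>\epsilon$. $\square$

The second correction matters even for large samples. If $S_1$ helps to select $H^*$, then a bound for a fixed class cannot be applied to $H^*$ on $S_1$. The first stage may prefer a class precisely because one of its members overfits $S_1$.

**Claim 2** *For the learner based on $I=\{1,\dots,n\}$, condition (3.2) does not guarantee (3.3) with probability $1-\delta$. This is so for every way of breaking ties, even if $d=d_{\max}=1$ and every sample meets both bounds in (3.2).*

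*Proof* Take $\epsilon_1=\epsilon_2=1/20$ and $\delta=1/2$. Let $m$ be an integer exceeding both bounds in (3.2), evaluated with $d=d_{\max}=1$ and with $1/n$ replaced by 1. Put $n=4m$ and $K=\{1,\dots,4m\}$. Let $\mathcal X=\{0,1\}\times K$, and let $\mathcal F$ consist of the identity and the map that exchanges the two copies of $K$.

For $A,B\subseteq K$, let $h_{A,B}$ be the indicator of $(\{0\}\times A)\cup(\{1\}\times B)$. Fix $A$ with $|A|=m$, and let

$$\mathbb H=\{h_{A,B},\ h_{B,A}\ :\ B\subseteq K,\ |B|=2m\}.$$

Each equivalence class has two members, so $d_{\max}=1$. Repeating in every row a point at which two equivalent hypotheses differ shows that $d\ge1$. There are $\binom{4m}{2m}<2^n$ classes, and each produces at most $2^n$ patterns on an array with $n$ rows. No $n\times2$ array is shattered, so $d=1$.

Let every task be uniform on $\{0\}\times K$ with label 0. Then $h_{A,B}$ has error $1/4$ and $h_{B,A}$ has error $1/2$. Take $|S_1|=m$. By the law of large numbers, the other samples can be taken so large that, with probability at least $0.99$, each $h_{A,B}$ has smaller empirical error than $h_{B,A}$ on every one of them. The empirical errors of $h_{A,B}$ do not depend on $B$. On this event, therefore, $S_2,\dots,S_n$ contribute the same amount to every score, and $S_1$ decides the first stage.

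Some set $\{0\}\times B$ with $|B|=2m$ avoids $S_1$. Hence the selected class has a member with no errors on $S_1$, and the output is such a member. With probability $1-(3/4)^m$, the sample $S_1$ meets $\{0\}\times A$, and then the output must have the form $h_{B,A}$. So with probability at least $0.99-(3/4)^m>\delta$,

$$Er^{P_1}(h^\diamond)=\tfrac12>\tfrac14+2(\epsilon_1+\epsilon_2).\qquad\square$$

## 6 Conclusions and future work

The generalization bound for $\mathcal F$-related tasks follows from one induction, a count of blocks and Markov's inequality. The argument lowers the dimension term in the sample size from $176\,d\log(22/\epsilon)/\epsilon^2$ to $12\,d\log(4/\epsilon)/\epsilon^2$. Its one-task case also supplies the VC bound needed in the second stage of learning.

For a single task, chaining is known to remove the factor $\log(1/\epsilon)$. It would be interesting to know whether a refinement of Lemma 1 can do the same while remaining as short.
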